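# On the Suboptimality of All Perturbations in Adversarial Bandit and Full Information Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that random perturbation is strictly weaker than regularization, even when the noise has an arbitrary joint distribution over the arms. For adversarial $K$-armed bandits with block-sparse rewards, an explicit regularizer is minimax optimal, while the best perturbation is worse by a factor $\Theta(\sqrt{\log K})$. With full information, we construct classes of Littlestone dimension at most two on which a regularizer has regret $O(\sqrt T)$ and the best perturbation has regret $\Theta(\min\{T,\sqrt{T\log K}\})$. Finally, we introduce a combinatorial parameter that characterizes when one perturbation learns on every subset of the arms. Every class that is learnable in this sense has a large margin.

## 1 Introduction

An online learner can stabilize its decisions by adding noise to the cumulative rewards [11, 14] or by subtracting a convex regularizer. Both devices smooth the same potential function [1], and every perturbation has an equivalent regularizer [12]. The converse question is whether regularizers can achieve anything that perturbations cannot.

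Kim and Tewari [15] studied this question for adversarial bandits. Tsallis entropy was known to give regret $O(\sqrt{KT})$, while the known bounds for perturbations had an extra factor $\sqrt{\log K}$ [2, 4]. Using discrete choice theory, they proved that no perturbation reproduces the Tsallis choice probabilities when $K\ge4$. That obstruction turned out not to affect the order of the regret: Fréchet-type noise attains $O(\sqrt{KT})$ [13, 16, 17]. Li, Kuhn and Taşkesen [18] even recover Tsallis entropy exactly, by letting the noise distribution depend on the current estimates.

The lower bounds that we know of concern restricted families of noise. Cohen and Hazan [7] treat a class of linear perturbations with i.i.d. coordinates. Negrea, Terenin and Farina [22] treat isotropic Gaussian noise, and in their example correlated noise restores optimality. Existing general conditions on correlated noise, such as those of [8], are sufficient conditions. In contrast, regularizers are known to be universal for symmetric full information problems [10, 23].

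In this paper we separate the two families at the level of regret, allowing *every joint distribution* of the noise. First, we do so within the gradient-based bandit framework of [2, 15]. We exhibit a bandit problem in which the factor $\sqrt{\log K}$ can be removed by a regularizer but by no perturbation.

Second, we show that with full information the gap can be the difference between regret $\sqrt T$ and linear regret. We then identify the parameter behind this failure, which we call the separation number. Table 1 summarizes the two separations.

**Table 1.** Worst-case regret of the best algorithm in each family.

| Problem | Regularizer | Perturbation |
|---|---|---|
| Block-sparse bandit (Corollary 4) | $\Theta(K^{1/4}\sqrt T)$ | $\Theta(K^{1/4}\sqrt{T\log K})$ |
| Classification (Theorem 6) | $\Theta(\sqrt T)$ | $\Theta(\min\{T,\sqrt{T\log K}\})$ |

## 2 Problem Setup

A problem consists of $K$ arms and a known set $\mathcal G\subseteq[-1,1]^K$ of reward vectors. An oblivious adversary fixes $g_1,\dots,g_T\in\mathcal G$. In round $t$ the learner draws an arm $A_t$ from a distribution $p_t$. Its worst-case regret is
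$$\mathrm R(T)=\sup_{g_1,\dots,g_T}\ \max_i\ \mathrm E\sum_{t=1}^T(g_{t,i}-g_{t,A_t}).$$

We consider algorithms of the form $p_t=p(\hat G_{t-1})$, where $\hat G_t=\sum_{u\le t}\hat g_u$. With full information, $\hat g_t=g_t$. With bandit feedback, $\hat g_t=(g_{t,A_t}/p_{t,A_t})\,e_{A_t}$. The two families differ only in the map $p$.

- **Follow The Regularized Leader (FTRL).** The vector $p(G)$ maximizes $\langle p,G\rangle-\mathcal R(p)$ over the simplex, for a convex function $\mathcal R$.
- **Follow The Perturbed Leader (FTPL).** The vector $p(G)$ is the law of $\arg\max_i(G_i+Z_i)$ with $Z\sim\mathcal D$. Ties go to the smallest index.

Here $\mathcal D$ is any probability distribution on $\mathbb R^K$, and it may be tuned to $\mathcal G$ and $T$. We assume no independence, density or moments. In particular, linear perturbations in any feature representation of the arms are included. Noise whose law depends on the observed rewards is not included.

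Subtracting $\max_iZ_i$ from all coordinates does not change the algorithm, so in the lower bounds we assume $\max_iZ_i=0$. The letters $c$ and $C$ denote positive universal constants.

## 3 Adversarial Bandits

In this section we define the bandit problem, solve it with a regularizer, and show that no perturbation does as well.

### 3.1 Block-Sparse Rewards and a Nested Regularizer

**Definition 1 (block-sparse bandit).** The $K=ms$ arms are partitioned into $m$ known blocks of size $s$. The set $\mathcal G$ consists of all vectors in $[-1,1]^K$ that vanish outside a single block.

The active block may change in every round and is not announced. The ordinary bandit problem is the case $m=1$, and we assume $m\ge4$ from now on. The sparse bandit algorithm of Bubeck, Cohen and Li [6] has regret $O(\sqrt{sT\log K}+K\log T)$ here.

Write $P_b=\sum_{i\in b}p_i$ for the mass of block $b$, and define
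$$\mathcal R(p)=\frac1{\eta_1}\sum_bP_b\log P_b-\frac1{\eta_2}\sum_b\sum_{i\in b}\sqrt{P_b\,p_i}-2\sum_i\log p_i. \tag{1}$$
This uses Shannon entropy between blocks and Tsallis entropy within blocks. The small log-barrier is the stabilizing device of [6]. Nested Shannon entropies were used for bandits in [20].

**Theorem 1 (FTRL via a nested regularizer, Proof in Appendix A.1).** *With $\eta_1=\sqrt{(\log m)/T}$ and $\eta_2=1/\sqrt T$, FTRL with the regularizer (1) satisfies*
$$\mathrm R(T)\le C\big(\sqrt{sT}+\sqrt{T\log m}+K\log(KT)\big).$$

For $s\ge\log m$ and large $T$ this is minimax optimal. To see this, place the hard instance of Auer et al. [5], rescaled to rewards $\pm1$, in one block. The other arms give no information and have the same mean as the suboptimal arms, so the lower bound $\Omega(\sqrt{sT})$ still applies.

**Viewpoint of discrete choice.** A nested logit model is a random utility model only if the choice between nests is at least as noisy as the choice within a nest [21]. The regularizer (1) does the opposite. It compares blocks at resolution $\sqrt{T/\log m}$, and arms within a block at the coarser resolution $\sqrt{sT}$. We now show that leaving the class of random utility models is necessary.

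### 3.2 Barrier Against All Perturbations

**Theorem 2 (Regret lower bound, Proof in Appendix A.2).** *Let $m\ge4$, $s\ge1$ and $T\ge K^C$. For every distribution $\mathcal D$ on $\mathbb R^K$, FTPL on the block-sparse bandit satisfies*
$$\mathrm R(T)\ge c\sqrt{sT\log m}.$$

The proof turns expected maxima, which control the upper bounds of [2, 15], into a lower bound. If the regret is at most $r$, the expected maximum of the noise grows by only $O(r)$ over $\log m$ doublings of the set of arms. At some scale, the two leading arms are therefore typically within $O(r/\log m)$ of each other. The adversary steers the estimates to such a near-tie, where the variance of importance weighting makes the leader switch often. The main work is to do this obliviously and without any regularity of $\mathcal D$.

**Theorem 3 (FTPL via a Gumbel mixture, Proof in Appendix A.3).** *For $T\ge K^C$, FTPL with a suitable scale mixture of Gumbel vectors satisfies $\mathrm R(T)\le C\sqrt{sT\log K}$ on the block-sparse bandit.*

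**Corollary 4.** *Let $m=s=\sqrt K$ and $T\ge K^C$. The minimax regret is $\Theta(K^{1/4}\sqrt T)$, and FTRL attains it. The best FTPL algorithm has regret $\Theta(K^{1/4}\sqrt{T\log K})$.*

## 4 Full Information

Let $\mathcal F$ be a nonempty family of nonempty proper subsets of $[K]$, and let $\mathcal G=\{0\}\cup\{\pm1_S:S\in\mathcal F\}$. This is proper online binary classification. The arms are hypotheses, $S$ is the set of hypotheses that label an instance positively, and the sign is the true label. Write $\mathrm{Ldim}(\mathcal F)$ for the Littlestone dimension of this hypothesis class.

As in discrete choice theory, a *menu* is a nonempty set $M$ of available arms. On a menu, both the algorithm's maximization and the comparator are restricted to $M$.

### 4.1 Barrier Against Learning Littlestone Classes

The following lemma combines the bound of Alon et al. [3] with the martingale construction of regularizers [9, 10, 23]. We include a short proof for completeness.

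**Lemma 5 (Proof in Appendix A.4).** *For every $\mathcal F$ and $T$, there is a single regularizer for which FTRL has regret at most $C\sqrt{T\,\mathrm{Ldim}(\mathcal F)}$ on every menu.*

No such bound holds for perturbations, even on the full menu and even if the noise distribution changes over time.

**Theorem 6 (Failure of perturbation, Proof in Appendix A.5).** *For every sufficiently large $K$ there is a family $\mathcal F$ with $\mathrm{Ldim}(\mathcal F)\le2$ and the following property. For all $T\ge4$ and all distributions $\mathcal D_1,\dots,\mathcal D_T$, FTPL using $\mathcal D_t$ in round $t$ satisfies*
$$\mathrm R(T)\ge c\min\{T,\sqrt{T\log K}\}.$$

Gumbel noise, that is, exponential weights, attains this rate on every class. Thus no perturbation gains more than a constant factor from the structure of $\mathcal F$, and the separation is as large as possible. When $K\ge2^T$, every perturbation has linear regret, while a regularizer has regret $O(\sqrt T)$.

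### 4.2 What Perturbations Can Learn

**Definition 2 (separation number).** A pair $(A,B)$ of nonempty sets of arms is *split* if $A\subseteq S$ and $B\cap S=\emptyset$ for some $S\in\mathcal F$. A set $L\subseteq[K]$ *separates* the pair if it meets exactly one of $A$ and $B$. Define $\mathrm{sep}(\mathcal F)\ge1$ by
$$\frac1{\mathrm{sep}(\mathcal F)}=\max_{\text{law of }L}\ \min_{(A,B)\text{ split}}\mathrm P(L\text{ separates }(A,B))=\min_{\text{law of split }(A,B)}\ \max_L\ \mathrm P(L\text{ separates }(A,B)).$$
The two expressions agree by the minimax theorem.

**Theorem 7 (Characterization, Proof in Appendix A.6).** *Suppose $\mathcal F$ contains all singletons, and let $\sigma=\mathrm{sep}(\mathcal F)$. Let $\mathrm R^*(T)$ be the infimum over $\mathcal D$ of the largest regret of FTPL over all menus. Then*
$$c\min\{T,\sqrt{\sigma T}\}\ \le\ \mathrm R^*(T)\ \le\ 4\,T^{1-1/(4\sigma\log8\sigma)}.$$
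*Hence $\mathrm R^*(T)/T\to0$ uniformly over a collection of such families if and only if their separation numbers are bounded.*

The *margin* of $\mathcal F$ is the largest $\gamma$ for which there are unit vectors $u_i,v_S$ with $\langle u_i,v_S\rangle\ge\gamma$ when $i\in S$ and $\langle u_i,v_S\rangle\le-\gamma$ otherwise.

**Theorem 8 (Perturbation requires a margin, Proof in Appendix A.7).** *Every family $\mathcal F$ has margin at least $2^{-6\,\mathrm{sep}(\mathcal F)-1}$.*

So any class that one perturbation learns on all menus can be represented by large-margin halfspaces. For regularizers, bounded Littlestone dimension is enough.

**Open Problem.** *Can the upper bound in Theorem 7 be improved to $O(\sqrt{\sigma T})$?*

## 5 Conclusion

We showed that the gap between regularizers and random utility models, first seen in choice probabilities, also appears in regret. It costs a tight factor $\sqrt{\log K}$ in a bandit problem, and it can decide learnability in online classification. Correlating the noise does not close the gap. Our bandit bound concerns a fixed noise distribution with importance weighting, and extending it to time-varying noise remains open. It would also be useful to know how little dependence on the data the noise needs in order to escape these barriers.

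## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $i^*$ be the best arm and $u=(1-1/T)e_{i^*}+\mathbf 1/(KT)$. We have $\mathcal R(u)\le2K\log(KT)$ and $\min\mathcal R\ge-(\log m)/\eta_1-\sqrt s/\eta_2$. The be-the-leader inequality and unbiasedness give
$$\mathrm R(T)\le2+2K\log(KT)+\frac{\log m}{\eta_1}+\frac{\sqrt s}{\eta_2}+\sum_t\mathrm E\langle\hat g_t,p_{t+1}-p_t\rangle. \tag{2}$$

For a direction $v$, put $V_b=\sum_{j\in b}v_j$. The Hessian form of (1) is
$$\|v\|_p^2=\sum_b\frac{V_b^2}{\eta_1P_b}+\sum_b\sum_{j\in b}\frac{\sqrt{P_bp_j}}{4\eta_2}\Big(\frac{v_j}{p_j}-\frac{V_b}{P_b}\Big)^2+2\sum_j\frac{v_j^2}{p_j^2}.$$
In particular, $\mathcal R$ is strictly convex. For $i\in b$, write $v_i/p_i=V_b/P_b+(v_i/p_i-V_b/P_b)$. Cauchy–Schwarz gives
$$v_i^2\le\kappa_i(p)\|v\|_p^2,\qquad \kappa_i(p)=p_i^2\Big(\frac{\eta_1}{P_b}+\frac{4\eta_2}{\sqrt{P_bp_i}}\Big). \tag{3}$$

Let $i=A_t$. For $\theta\in[0,1]$, let $q(\theta)=p(\hat G_{t-1}+\theta\hat g_t)$ and $v=q'(\theta)$. Differentiating the optimality condition gives $\|v\|_q^2=\hat g_{t,i}v_i$.

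The log-barrier term now yields $|v_i|\le q_i^2/(2p_{t,i})$. Integrating the derivative of $1/q_i$ gives $q_i\le2p_{t,i}$. Hence $\|v\|_q^2\le2$, so $|v_j/q_j|\le1$ and $q_j/p_{t,j}\in[1/e,e]$ for all $j$. By (3),
$$\hat g_{t,i}v_i\le\kappa_i(q)\hat g_{t,i}^2\le e^3\kappa_i(p_t)\hat g_{t,i}^2.$$
Integrate over $\theta$ and average over $A_t$. Only the active block $b$ contributes, so the conditional expectation of $\langle\hat g_t,p_{t+1}-p_t\rangle$ is at most
$$e^3\sum_{i\in b}\Big(\eta_1\frac{p_{t,i}}{P_{t,b}}+4\eta_2\sqrt{\frac{p_{t,i}}{P_{t,b}}}\Big)\le e^3(\eta_1+4\eta_2\sqrt s).$$
Substituting into (2) proves the theorem. ∎

### A.2 Proof of Theorem 2

Set
$$d=\lfloor\tfrac12\log_2m\rfloor,\qquad n=\lfloor T/(6d)\rfloor,\qquad\Lambda=T^{0.55},\qquad r=c\sqrt{sdT}.$$
We assume $\mathrm R(T)\le r$ and derive a contradiction for a small universal $c\le1$. By averaging, the expected regret against any fixed arm is also at most $r$ for random oblivious reward sequences. Shorter sequences are padded with zeros.

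In this proof, *poly* denotes a quantity bounded by a universal power of $K$. We write $o(1)$ for a quantity bounded by $\mathrm{poly}\cdot T^{-a}$ with a universal $a>0$, and $o(x)=x\cdot o(1)$. These bounds do not depend on $\mathcal D$. Once $c$ is fixed, taking $C$ large in $T\ge K^C$ makes each $o(1)$ term as small as we need.

Let $\phi_z(G)=\max_i(G_i+z_i)$ and $\Phi(G)=\mathrm E\,\phi_Z(G)$. Since $\max Z=0$, the function $\Phi$ is finite, $\Phi(0)=0$ and $\Phi(G)\le\max G$. It is convex and 1-Lipschitz in $\|\cdot\|_\infty$, and $p(G)$ is a subgradient at $G$. Note also that $g_{t,A_t}=\langle p_t,\hat g_t\rangle$.

A *schedule* is a sequence of at most $2d+1$ phases, each of $n$ rounds, so it lasts at most $T/2$ rounds. There are two kinds of phase.

- **Push by $v$**, where $\|v\|_\infty\le K^3\Lambda$. Each block in turn is active for $\lfloor n/m\rfloor$ rounds, during which its arm $i$ has reward $v_i/\lfloor n/m\rfloor$. The remaining rounds have zero reward. All these rewards have size at most $\delta=\mathrm{poly}\cdot\Lambda/T\le1$.
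- **Shake $S$**, where $S$ is a union of blocks. In each round, independently, $g_t=\epsilon_t1_{b_t}$, where $\epsilon_t$ is a fair sign and $b_t$ is a uniformly random block in $S$.

#### Step 1: The adversary can steer the estimates

**Lemma 9.** *The following hold in every schedule.*

*(a) For every round $t$ and arm $i$, $\mathrm E\min\{1/p_{t,i},T\}\le\mathrm{poly}\cdot\Lambda$.*

*(b) Let $G$ and $G'$ be the estimates before and after a push by $v$. Then $\mathrm E\|G'-G-v\|_\infty\le\mathrm{poly}\cdot T^{1/3}$. The learner's expected reward during the push is at most $\mathrm E[\Phi(G')-\Phi(G)]$.*

*Proof.* (a) Follow the schedule before round $t$, and use the reward vector $e_i$ in the remaining $H\ge T/2$ rounds. In the first part $g_u$ is independent of $p_u$. The expected regret against $i$ there is therefore at least $-2\sum_u\|\mathrm Eg_u\|_\infty\ge-\mathrm{poly}\cdot\Lambda$.

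In the second part, the estimate stays fixed until $i$ is pulled. Each round before that pull costs one, and later rounds have nonnegative regret. Given $p=p_{t,i}$, the expected cost is at least
$$\sum_{k=0}^{H-1}(1-p)^k-1\ \ge\ \tfrac14\min\{1/p,T\}-1.$$
The total regret is at most $r\le\mathrm{poly}\cdot\Lambda$, which proves (a).

(b) Fix $i$. The terms $(\hat g_{t,i}-g_{t,i})1\{p_{t,i}\ge1/T\}$ are martingale differences. By (a), their second moments are at most $\delta^2\,\mathrm{poly}\cdot\Lambda$. Their sum thus has $L^1$ norm at most $\mathrm{poly}\cdot\Lambda^{3/2}T^{-1/2}\le\mathrm{poly}\cdot T^{1/3}$.

The terms with $p_{t,i}<1/T$ have total $L^1$ norm at most $2\delta\sum_t\mathrm P(p_{t,i}<1/T)\le\mathrm{poly}\cdot\Lambda^2/T$, again by (a). Summing over $i$ gives the first claim. The second follows by summing $\langle p_t,\hat g_t\rangle\le\Phi(\hat G_t)-\Phi(\hat G_{t-1})$. ∎

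Define heights $h_j=8^j\Lambda$ and $h=h_{d+1}\le K^3\Lambda$. Apply Lemma 9(b) to a single push by $he_i$. Since $\Phi(he_i)=\mathrm E\max\{h+Z_i,0\}$, we obtain
$$\mathrm E\min\{|Z_i|,h\}\le r+o(\sqrt T)\qquad\text{for every }i. \tag{4}$$

#### Step 2: Finding near-ties

Let $Z_i'=\max\{Z_i,-\Lambda\}-\zeta_i$, where the $\zeta_i$ are uniform on $[0,1]$, independent of each other and of $Z$. By (4), $\mathrm EZ_i'\ge-2r$, and $\|Z'-Z\|_\infty\le1$ with probability $1-o(1)$. For a set $S$ of arms define
$$f(S)=\min\Big\{\mathrm E\max_{i\in S}(u_i+Z_i')\ :\ u\in\mathbb R^S,\ \sum_iu_i=0\Big\}.$$
The objective is at least $\max u-2r$, and it is nonpositive at $u=0$. So $f(S)\in[-2r,0]$, and there is a minimizer $u^S$ with $\|u^S\|_\infty\le2Kr$.

Let $I$ be the almost surely unique maximizer of $u_i^S+Z_i'$ over $S$. The objective is differentiable, and its gradient at $u^S$ is the law of $I$. At the constrained minimum this gradient is a multiple of $\mathbf 1$. Hence **$I$ is uniform on $S$**.

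Divide $S$ into two halves $S',S''$ of equal size. Let $M',M''$ be the maxima of $u_i^S+Z_i'$ over these halves. The averages of $u^S$ over the halves sum to zero, so $\mathrm E(M'+M'')\ge f(S')+f(S'')$. The gap $\Gamma=|M'-M''|$ therefore satisfies
$$\mathrm E\Gamma\le2f(S)-f(S')-f(S''). \tag{5}$$
Let $J$ be the maximizer in the half that does not contain $I$.

Take $4^d\le m$ blocks. For $l=0,\dots,d$, partition them into groups of $2^l$ consecutive blocks, so that the halves of a group at level $l$ are groups at level $l-1$. Average (5) over the groups at level $l$ and sum over $l=1,\dots,d$. The right side telescopes to at most $4r$.

At some level, the average of $\mathrm E\Gamma$ is thus at most $4r/d$. This level has at least $2^d\ge2d$ groups. By Markov's inequality, we can choose $d$ disjoint groups $S_1,\dots,S_d$, each satisfying
$$\mathrm E\Gamma\le8r/d. \tag{6}$$
Fix an arm $i_0$ outside all of them.

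Our schedule has $d$ *stages*. Stage $j$ first pushes by the vector that equals $h_j+u_i^{S_j}$ for $i\in S_j$ and zero elsewhere. It then shakes $S_j$. Define the divergence of this shake by
$$D_j=\sum_{t\in\text{shake }j}\big[\Phi(\hat G_t)-\Phi(\hat G_{t-1})-\langle p_t,\hat g_t\rangle\big]\ \ge0.$$

#### Step 3: Small regret forces small divergence

**Lemma 10.** *We have $\mathrm E\min\{\sum_{j\le d}D_j,\Lambda\}\le3r$. Moreover, for $0\le j\le d$, with probability $1-o(1)$ all coordinates of the estimate after $j$ stages are at most $h_{j+1}-3\Lambda$.*

*Proof.* Stop after $j$ stages and call the estimate $G$. Let $X$ be the total change of $\Phi$ during the pushes, and let $W$ be the learner's total reward during the shakes. Then $\mathrm EW=0$, $\mathrm EW^2\le T$ and $\Phi(G)=X+W+\sum_{k\le j}D_k$. Put
$$Y=\max G-X-W\ \ge\ \sum_{k\le j}D_k\ \ge0.$$
Since $\sum_{k\le j}(h_k+2Kr)\le h_{j+1}/4$, Lemma 9(b) gives $X\le h_{j+1}/4+\mathcal E$, where $\mathcal E\ge0$ and $\mathrm E\,\mathcal E=o(\sqrt T)$.

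Append a push by $he_{i_0}$. The total reward of $i_0$ is $h$, so Lemma 9(b) gives
$$r\ge\mathrm E\big[h-\Phi(G+he_{i_0})+\Phi(G)-X\big]-o(\sqrt T). \tag{7}$$
Let $i$ be a largest coordinate of $G$, and let $z\le0$. Since $G_{i_0}=0$, we have $\phi_z(G+he_{i_0})\le\max\{\phi_z(G),h\}$. The quantity $h-\phi_z(G+he_{i_0})+\phi_z(G)$ is thus at least $\min\{h,\max G+z_i\}$. It is also nonnegative. Therefore it is at least
$$\min\{h,\max G\}-\min\{|z_i|,h\}.$$
Average over $z$ and use (4) and (7) to get
$$\mathrm E\min\{h-X,\ W+Y\}=\mathrm E\big[\min\{h,\max G\}-X\big]\le2r+o(\sqrt T).$$

Because $h-X\ge2\Lambda-\mathcal E$, the minimum on the left is at least $\min\{W,\Lambda\}+\min\{Y,\Lambda\}-\mathcal E$. Also $\mathrm E\min\{W,\Lambda\}\ge-\mathrm EW^2/(4\Lambda)=-o(\sqrt T)$. Hence $\mathrm E\min\{Y,\Lambda\}\le3r$. Taking $j=d$ proves the first claim.

Each of $\mathcal E$, $W$ and $Y$ is at most $\Lambda$ with probability $1-o(1)$. On that event, $\max G\le h_{j+1}/4+3\Lambda\le h_{j+1}-3\Lambda$. ∎

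#### Step 4: Every shake creates divergence

We need an elementary fact about martingales.

**Lemma 11.** *Let $U_t=\sum_{u\le t}\epsilon_uv_u$ for $0\le t\le n$. Suppose that, in some filtration, $v_u$ is predictable and $\epsilon_u$ is a fair sign independent of the past. If $\mathrm P(\sum_uv_u^2\ge a^2)\ge1/4$ for some $a>0$, then $\mathrm P(\min_tU_t\le-a/128)\ge2^{-14}$.*

*Proof.* At the first step where the sum of squares would exceed $a^2$, shrink $v_u$ so that the sum equals $a^2$. Set all later coefficients to zero. The final value $\tilde U$ of the modified martingale is a convex combination of two consecutive values of $U$, so $\tilde U\ge\min_tU_t$.

We have $\mathrm E\tilde U=0$ and $a^2/4\le\mathrm E\tilde U^2\le a^2$. The exponential supermartingale gives $\mathrm Ee^{\theta\tilde U}\le e^{\theta^2a^2/2}$, and hence $\mathrm E\tilde U^4\le16a^4$. By Hölder's inequality,
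$$\mathrm E|\tilde U|\ge(\mathrm E\tilde U^2)^{3/2}(\mathrm E\tilde U^4)^{-1/2}\ge a/32.$$
So the negative part of $\tilde U$ has mean at least $a/64$. The Paley–Zygmund inequality, applied to this negative part, completes the proof. ∎

Set $\lambda=\sqrt{ns}/10$, so that $\lambda\ge\sqrt{sT/d}/30$.

**Lemma 12.** *If $c$ is small enough, then $\mathrm E\min\{D_j,\lambda\}\ge2^{-24}\lambda$ for each $j$.*

*Proof.* Draw $(Z,Z')$ independently of the whole game, and let $I,J,\Gamma$ be the variables of Step 2 for $S_j$. Number the rounds of the shake $1,\dots,n$, so that $\hat G_0$ is the estimate at its start. Let $a_t=\arg\max_i(\hat G_{t-1,i}+Z_i)$ and
$$D_j(Z)=\sum_{t=1}^n\big[\phi_Z(\hat G_t)-\phi_Z(\hat G_{t-1})-\hat g_{t,a_t}\big].$$
Every summand is nonnegative, and averaging over $Z$ gives $D_j$.

For $k\in\{I,J\}$ define
$$U_t^k=\sum_{u\le t}(\hat g_{u,a_u}-\hat g_{u,k}),\qquad y_k=\phi_Z(\hat G_0)-\hat G_{0,k}-Z_k.$$
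Since $\phi_Z(\hat G_t)\ge\hat G_{t,k}+Z_k$ for all $t$,
$$D_j(Z)\ge-\min_tU_t^k-y_k. \tag{8}$$

*The initial deficits are small.* The push of stage $j$ changes only the coordinates in $S_j$, which were zero before it. By Lemmas 9 and 10, the following all hold with probability $1-o(1)$:

- $|\hat G_{0,i}-h_j-u_i^{S_j}|\le T^{0.4}$ for $i\in S_j$;
- $\hat G_{0,i}\le h_j-3\Lambda$ for $i\notin S_j$;
- $\|Z-Z'\|_\infty\le1$.

On this event, the maximum defining $\phi_Z(\hat G_0)$ is attained in $S_j$, and $y_I,y_J\le\Gamma+2T^{0.4}+2$. By (6), $\mathrm E\Gamma\le240c\lambda$. For small $c$, Markov's inequality gives
$$\mathrm P(\max\{y_I,y_J\}>\lambda/512)\le2^{-15}. \tag{9}$$

*The estimate of arm $I$ fluctuates.* Let $N=|S_j|$, and call round $t$ *good* if $T^{-3/4}\le p_{t,I}\le8/N$. The index $I$ is uniform on $S_j$ and independent of $p_t$. So the upper bound fails with probability at most $1/8$, and by Lemma 9(a) the lower bound fails with probability $o(1)$. With probability at least $2/3$, at least $n/2$ rounds are therefore good.

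Let $\xi_t=\min\{\hat g_{t,I}^2/\lambda^2,1\}$, and let $\mu_t$ be its mean given $(Z,Z')$ and the past. In a good round,
$$\mu_t=\frac sN\min\Big\{\frac1{p_{t,I}\lambda^2},\ p_{t,I}\Big\}\ge\min\Big\{\frac{12.5}n,\ \frac{T^{-3/4}}m\Big\}=\frac{12.5}n.$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{u\le t}(\mu_u/2-\xi_u)$ is a supermartingale. Hence
$$\mathrm P\Big(\sum_t\xi_t<1,\ \sum_t\mu_t\ge6.25\Big)\le e^{-2.125}<\tfrac16.$$
It follows that $\sum_t\hat g_{t,I}^2\ge\lambda^2$ with probability at least $1/2$.

*One of the two martingales goes down.* The increments of $U^J-U^I$ are $\hat g_{t,I}-\hat g_{t,J}$, and at most one of these two terms is nonzero. Writing $[U]$ for the sum of squared increments, we get $\sum_t\hat g_{t,I}^2\le2[U^I]+2[U^J]$. So one of the two processes, say $U^k$, satisfies $\mathrm P([U^k]\ge\lambda^2/4)\ge1/4$.

Each increment of $U^k$ is $\epsilon_t$ times a function of $(Z,Z')$, the past, $A_t$ and $b_t$. The sign $\epsilon_t$ is independent of all of these. Lemma 11 with $a=\lambda/2$ therefore gives $\mathrm P(\min_tU_t^k\le-\lambda/256)\ge2^{-14}$.

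Together with (8) and (9), this gives $\mathrm P(D_j(Z)\ge\lambda/512)\ge2^{-15}$. The lemma follows from Jensen's inequality, since $x\mapsto\min\{x,\lambda\}$ is concave. ∎

#### Step 5: Conclusion

We have $d\lambda\le\Lambda$. Lemmas 10 and 12 therefore give
$$3c\sqrt{sdT}\ \ge\ \mathrm E\min\Big\{\sum_jD_j,\Lambda\Big\}\ \ge\ \sum_j\mathrm E\min\{D_j,\lambda\}\ \ge\ \frac{2^{-24}}{30}\sqrt{sdT}.$$
This is false for small $c$. ∎

### A.3 Proof of Theorem 3

Set $\eta=\sqrt{(\log K)/(sT)}$, $\ell=2+\log T$ and $\beta=2eK\ell$. For $T\ge K^C$ we have $\beta\eta\le1/2$. Let $\eta_k=2^{-k}\eta$. Define weights $w_k=\beta\eta_k$ for $k\ge1$ and $w_0=1-\beta\eta\ge\beta\eta_0$.

To draw $Z$, choose $k$ with probability $w_k$ and divide a standard i.i.d. Gumbel vector by $\eta_k$. Then $p=\sum_kw_kq^k$, where $q^k$ is the exponential weights distribution with rate $\eta_k$. The regret is the $w$-average of the regrets of these components.

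Components with $\eta_k<1/T$ have total weight at most $2\beta/T$, so they contribute at most $4\beta$. For the others we use the standard analysis of exponential weights, with the inequality $e^y-1-y\le y^2e^{|y|}$. The penalties $w_k(\log K)/\eta_k$ sum to at most $(\log K)/\eta+\beta\log K\log_2T$. In each round, component $k$ and an arm $i$ of the active block contribute an expected stability term of at most
$$w_kq_i^k\,ye^y,\qquad\text{where }y=\eta_k/p_i. \tag{10}$$

If $y\le1$, then (10) is at most $e\eta_k$, because $w_kq_i^k\le p_i$.

Suppose $y>1$, and let $x=\max\hat G-\hat G_i$. For every $l$ we have $e^{-\eta_lx}/K\le q_i^l\le e^{-\eta_lx}$. Taking the largest $\eta_l$ with $\eta_lx\le1$ gives
$$p_i\ge\frac{\beta}{eK}\min\Big\{\eta,\frac1{2x}\Big\}=\min\{2\ell\eta,\ \ell/x\}.$$
Since $p_i<\eta$, this forces $x\ge\ell/p_i$, and so $q_i^k\le e^{-\ell y}$. Then (10) is at most $w_ke^{1-\ell}\le w_k/T$.

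Summing over components, arms and rounds, the stability terms total at most $2e\eta sT+s$. The regret is therefore $O(\sqrt{sT\log K}+K\log K\log^2T)$, which proves the theorem. ∎

### A.4 Proof of Lemma 5

Let $\epsilon_t$ be independent fair signs. Let $\rho=\sup\mathrm E\max_i\sum_{t\le T}\epsilon_tg_{t,i}$, where the supremum is over predictable $g_t\in\mathcal G$. Alon et al. [3] prove that this sequential Rademacher complexity satisfies $\rho\le C\sqrt{T\,\mathrm{Ldim}(\mathcal F)}$. Define the convex function
$$\Psi(G)=\sup\ \mathrm E\Big[\max_i\Big(G_i+\sum_{t\le\tau}\epsilon_tg_{t,i}\Big)-\frac{\rho\tau}T\Big],$$
where the supremum is over predictable $g_t\in\mathcal G$ and bounded stopping times $\tau\ge0$.

Cutting time into intervals of length $T$ bounds the expected maximum of the stopped sum by $\rho\,\mathrm E\lceil\tau/T\rceil$. This gives the first statement below. Taking one step $\pm g$ and then continuing near-optimally gives the second:
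$$\max G\le\Psi(G)\le\max G+\rho,\qquad\Psi(G+g)+\Psi(G-g)\le2\Psi(G)+2\rho/T\quad(g\in\mathcal G). \tag{11}$$

Let $\mathcal R=\Psi^*$. By (11) its domain is the simplex, and FTRL plays a subgradient $p$ of $\Psi$ at $G$. Since $\Psi(G-g)\ge\Psi(G)-\langle p,g\rangle$, (11) gives
$$\Psi(G+g)-\Psi(G)\le\langle p,g\rangle+2\rho/T.$$
Summing over rounds bounds the regret by $3\rho$.

For a menu $M$, let the coordinates of $G$ outside $M$ tend to $-\infty$. Then $\Psi$ tends to the potential of FTRL restricted to $M$, and (11) passes to the limit. The same argument applies. ∎

### A.5 Proof of Theorem 6

**The family.** Let $d=\lfloor\frac1{10}\log_2K\rfloor$. Generate a random pair $(A,B)$ by choosing $j$ uniformly from $\{0,\dots,d-1\}$ and letting each of $A$ and $B$ consist of $2^j$ independent uniform arms. For a fixed set $L$, put $x_j=(1-|L|/K)^{2^j}$. Then
$$\mathrm P(L\text{ separates }(A,B))=\frac1d\sum_j2x_j(1-x_j)=\frac2d\sum_j(x_j-x_{j+1})\le\frac2d. \tag{12}$$

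Draw $\lceil K^{1.1}\rceil$ independent pairs. By Hoeffding's inequality and a union bound over the $2^K$ sets $L$, with probability tending to one no set separates more than a fraction $3/d$ of them.

Discard a pair if $A\cap B\ne\emptyset$, or if $A\cup B$ shares two arms with the union of another pair. Each pair involves at most $K^{0.1}$ draws. A given pair is therefore discarded with probability at most $K^{-0.8}+\lceil K^{1.1}\rceil K^{-1.6}$, which tends to zero.

For large $K$ we can thus fix an outcome in which at least half of the pairs remain, and every $L$ separates at most a fraction $1/\sigma$ of the remaining pairs, where $\sigma=d/6\ge128$. Let $\mathcal F$ consist of the sets in these pairs.

Two distinct members of $\mathcal F$ share at most one arm. In a shattered tree of depth three, the path that begins with two positive labels would give two distinct members sharing two arms. Hence $\mathrm{Ldim}(\mathcal F)\le2$.

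**The adversary.** Let $w=\lceil\sqrt{8T/\sigma}\rceil$ and $b=\lceil T/w\rceil$. Then $w^2\le T/4$. Draw one of the remaining pairs $(A,B)$ uniformly. Let $G_A$ and $G_B$ be the cumulative rewards of an arm in $A$ and in $B$, and let $x=G_A-G_B$. The rewards are as follows.

- If $|x|<w$, the reward vector is $\pm1_A$ with a fair sign.
- If $x=w$, it is $1_B$. If $x=-w$, it is $1_A$. These are *boundary rounds*, and they reward the trailing set.
- After $b$ boundary rounds, all rewards are zero.

This adversary is oblivious, and the walk $x$ is independent of the pair. Let $N$ be the number of boundary rounds and $\tau$ the number of rounds with a nonzero reward vector. Summing the expected increments of $x^2$ gives
$$0\le\mathrm E\tau-2w\,\mathrm EN\le w^2.$$
The left inequality gives $\mathrm EN\le b/2$, so $\mathrm P(N=b)\le1/2$ and $\mathrm E\tau\ge T/2$. The right inequality then gives $\mathrm EN\ge T/(8w)$. At the end $\mathrm E(G_A+G_B)=\mathrm EN$, so the best arm earns at least $\mathrm EN/2$ in expectation.

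**The learner.** Its expected reward is zero outside boundary rounds. In a boundary round it earns one only if it selects an arm $i$ of the trailing set. Suppose that this happens with noise $z$, where $\max z=0$.

Every arm $k$ of the leading set then has $z_k\le z_i-w$. We also have $z_i\ge-b$. Indeed, if the trailing set contains an arm with noise zero, then $z_i=0$. Otherwise an arm with noise zero has nonnegative cumulative reward, whereas $i$ has cumulative reward at most $G_B\le b$.

It follows that the level set $\{k:z_k>y\}$ separates $(A,B)$ for all $y$ in a subinterval of $[-b-w,0]$ of length $w$. For every fixed $z$, the expected measure of the separating levels in $[-b-w,0]$ is at most $(b+w)/\sigma$. Conditionally on the walk, the learner therefore succeeds with probability at most
$$\frac{b+w}{w\sigma}\le\frac T{w^2\sigma}+\frac2\sigma\le\frac14.$$
Its expected regret is at least $\mathrm EN/4\ge T/(32w)\ge c\min\{T,\sqrt{T\log K}\}$. ∎

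### A.6 Proof of Theorem 7

**Lower bound.** Fix $\mathcal D$, and let $r$ be its largest regret over all menus. Rewarding a least likely arm in the first round shows that $r\ge1/2$. Put $b=8r$. We may assume $b\le T$, since otherwise the bound holds.

Rewarding $e_i$ in every round on the full menu shows that $\mathrm E\min\{|Z_i|,T\}\le r$. Hence $\mathrm P(Z_i\le-b)\le1/8$.

Draw a split pair $(A,B)$, independently of $Z$, from the minimizing law in Definition 2. Let $\Delta=\max_AZ-\max_BZ$. Let $\Delta'$ be the same difference after each coordinate is clipped from below at $-b$. Then $\mathrm P(\Delta\ne\Delta')\le1/4$, and
$$\mathrm E|\Delta'|=\int_{-b}^0\mathrm P\big(\{i:Z_i>y\}\text{ separates }(A,B)\big)\,dy\le b/\sigma.$$
With $w=\lceil4b/\sigma\rceil$, we get $\mathrm P(|\Delta|<w)\ge1/2$. Fix a pair for which this holds, and a set $S\in\mathcal F$ that splits it.

On the menu $A\cup B$, repeat the following cycle: $w$ rounds of $1_S$, then $2w$ rounds of $-1_S$, then $w$ rounds of $1_S$. Every arm earns zero over a cycle. Let $\pi(x)$ be the probability of choosing an arm of $A$ when $S$ has cumulative reward $x$. Each edge $\{x,x+1\}$ in $[-w,w]$ is crossed once in each direction. The learner's expected reward per cycle is therefore
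$$\pi(-w)-\pi(w)\le-\mathrm P(|\Delta|<w)\le-\tfrac12.$$
Thus $r\ge\frac12\lfloor T/(4w)\rfloor$. Since $r\ge1/2$, this gives $T\le16rw\le16r(32r/\sigma+1)$, and the lower bound follows.

**Upper bound.** Put $q=8\sigma$. Draw independent sets $L_1,\dots,L_n$ from the maximizing law in Definition 2, and independent variables $\alpha_1,\dots,\alpha_n$ uniform on $[0,1]$. Define
$$Z^{(k)}=\sum_{l=k}^nq^l\alpha_l1_{L_l},\qquad Z=Z^{(1)}\in[0,2q^n]^K.$$
Fix a vector $G$, a menu $M$, and a set $S\in\mathcal F$ such that $M\cap S$ and $M\setminus S$ are nonempty. Let
$$\Delta_k=\max_{M\cap S}(G+Z^{(k)})-\max_{M\setminus S}(G+Z^{(k)}).$$
If $|\Delta_1|\le1$, then $|\Delta_k|\le\sum_{l=0}^{k-1}q^l\le2q^{k-1}$ for every $k$.

Condition on the variables with index larger than $k$, and put $H=G+Z^{(k+1)}$. For $x>0$ let
$$A_x=\{i\in M\cap S:H_i>\max_{M\cap S}H-x\},$$
and define $B_x$ in the same way for $M\setminus S$. The pair $(A_x,B_x)$ is split.

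Let $a,a'\in[0,\infty]$ be the infima of the values of $x$ for which $L_k$ meets $A_x$ and $B_x$, respectively. With $x=q^k\alpha_k$,
$$\Delta_k=\Delta_{k+1}+(x-a)_+-(x-a')_+.$$
Up to endpoints, $L_k$ separates $(A_x,B_x)$ exactly when $x$ lies between $a$ and $a'$. Since $x$ is independent of $L_k$, this event has probability at least $1/\sigma$. On that interval, $\Delta_k$ is an affine function of $x$ with slope $\pm1$. The conditional probability that $|\Delta_k|\le2q^{k-1}$ is therefore at most
$$1-\frac1\sigma+\frac4q=1-\frac1{2\sigma}.$$
Multiplying over $k=n,\dots,1$ gives $\mathrm P(|\Delta_1|\le1)\le e^{-n/(2\sigma)}$.

Adding $\pm1_S$ to $G$ can move the leader across $S$ only if $|\Delta_1|\le1$. The be-the-leader inequality [14] thus bounds the regret on every menu by $2q^n+Te^{-n/(2\sigma)}$. Taking $n=\lfloor\log T/(2\log q)\rfloor$ gives the claim. ∎

### A.7 Proof of Theorem 8

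Let $\gamma$ be the margin. Let $\chi(S,i)=1$ if $i\in S$ and $\chi(S,i)=-1$ otherwise. We begin with the elementary direction of the duality between margin and discrepancy [19].

Random signs $a_S$ and $b_i$ are unit vectors in $L^2$. Hence no joint law of such signs has $\chi(S,i)\,\mathrm E[a_Sb_i]>\gamma$ for all $(S,i)$. By the minimax theorem, there is a law $\mu$ on pairs $(S,i)$ such that $\mathrm E_\mu[\chi(S,i)a_Sb_i]\le\gamma$ for all sign vectors $a,b$. By bilinearity, this holds for all vectors with entries in $[-1,1]$. Writing $\mu_S$ for the conditional law of $i$ given $S$, we obtain
$$\mathrm E_S\big|\mu_S(L\cap S)-\mu_S(L\setminus S)\big|\le\gamma\qquad\text{for all }L\subseteq[K]. \tag{13}$$

Let $P_S$ and $Q_S$ be $\mu_S$ conditioned on $S$ and on its complement. If one of these sets has mass zero, choose any law on it. Both $|P_S(L)-2\mu_S(L\cap S)|$ and $|Q_S(L)-2\mu_S(L\setminus S)|$ are at most $|1-2\mu_S(S)|$. By (13) with $L=[K]$, this last quantity has mean at most $\gamma$. Thus
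$$\mathrm E_S|P_S(L)-Q_S(L)|\le4\gamma.$$

Let $d=\lfloor\log_2(1/\gamma)\rfloor$. We may assume $d\ge1$. Draw $S$ from its marginal under $\mu$, and draw $j$ uniformly from $\{0,\dots,d-1\}$. Let $A$ and $B$ consist of $2^j$ independent samples from $P_S$ and $Q_S$, respectively. This pair is split.

For a fixed $L$, put $x_j=(1-P_S(L))^{2^j}$ and $y_j=(1-Q_S(L))^{2^j}$. Given $S$ and $j$, the probability that $L$ separates the pair is
$$x_j+y_j-2x_jy_j\le2(x_j-x_{j+1})+2^j|P_S(L)-Q_S(L)|.$$
Its average is at most $(2+4\gamma2^d)/d\le6/d$. Hence $\mathrm{sep}(\mathcal F)\ge d/6$, and so $\gamma\ge2^{-d-1}\ge2^{-6\,\mathrm{sep}(\mathcal F)-1}$. ∎
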